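# On the Global Convergence and Complexity of a Backward SQH Method for Differential Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variant of the sequential quadratic Hamiltonian (SQH) scheme for open-loop differential Nash games is analysed, in which the state is integrated backwards from trial terminal values. The games have smooth data up to convex action costs, compact convex action sets, bounded trajectories, and a strongly monotone pointwise Hamiltonian game. For control-affine dynamics and separated costs, the last condition only requires strongly convex action costs. On any horizon and from any initial guess, the scheme converges to a Nash equilibrium whenever one exists, at a linear rate for almost every initial state. The usual forward update can fail for every choice of its weight. If each objective is strongly convex in the player's own strategy and the state has dimension $n\ge2$, a bisection version reaches a Nikaido-Isoda gap $\eta$ in $O(\eta^{-(n-1)/2})$ sweeps. No deterministic method based on evaluations of the costs has a better worst-case order.

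**Keywords** Sequential quadratic Hamiltonian method · Differential Nash games · Pontryagin maximum principle · Global convergence · Oracle complexity

**Mathematics Subject Classification (2010)** 49N70 · 49M05 · 65K10 · 65Y20 · 91A23

## 1 Introduction

Successive approximations schemes alternate between the state equation, the adjoint equation, and the pointwise optimisation prescribed by the Pontryagin maximum principle (PMP) [19]. They go back to L. I. Rozonoèr [20] and to I. A. Krylov and F. L. Chernous'ko [14]. Y. Sakawa and Y. Shindo [21] stabilised them with a quadratic penalty on the update. The sequential quadratic Hamiltonian (SQH) method [2] uses this penalty with an adaptive weight $\epsilon$.

F. Calà Campana and A. Borzì [5] carried the SQH method over to open-loop two-player games. Their main result, [5, Proposition 3.2], concerns control-affine dynamics and strictly convex quadratic data. It bounds the Nikaido-Isoda function of two consecutive iterates by $-(\epsilon-\theta)\|\delta u\|_{L^2}^2$, and is used to show that an update is accepted after finitely many increases of $\epsilon$. However, this function does not telescope along the iteration, and the bound leaves open whether the iterates approach an equilibrium.

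The convergence results known to us for related iterations need more structure. Projection, splitting and extragradient methods rely on monotonicity of the whole game or forward-backward system [8, 16]. Newton methods converge near a regular solution [23]. Sequential convexification reaches local equilibria of partially decoupled games [18]. The continuation scheme of [6] works on any horizon, but assumes a regular decoupling field and unique solvability on all subintervals $[t,T]$. General fixed-point algorithms [22] apply after discretisation, but in a dimension that grows with the time grid and the number of players.

The aim of this work is to pass from well-posedness of the update to convergence, without these restrictions. We assume smooth data up to convex action costs, compact convex action sets, bounded trajectories, and strong monotonicity of the finite-dimensional game played at each instant. This class contains that of [5, Proposition 3.2]. It allows any number of players, nonlinear dynamics, nonconvex state costs and multiple equilibria.

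We keep the pointwise update of [5], but integrate the state backwards from a trial terminal value and use a new acceptance test. We prove that the resulting scheme converges to a Nash equilibrium whenever one exists, linearly for almost every initial state. For objectives that are strongly convex in the players' own strategies, and state dimension $n\ge2$, we also determine the optimal deterministic worst-case order of complexity.

Several of our tools are classical. Backward integration of the canonical equations was used by R. Isaacs [12]; see [3] for the PMP in Nash games and [4] for genericity arguments based on the terminal state. The weighted norm is due to A. Bielecki [1]. Subdivision methods and their cost near regular zeros were studied by R. B. Kearfott [13]. The complexity of Brouwer fixed points was determined by X. Chen and X. Deng [7], following [11]. We transfer their lower bound to two-player games with the corrugations of convex integration [10, 15].

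In the next section, we formulate the games. In Section 3, we extend the inequality of [5], show that it cannot yield convergence, and then present the backward scheme and our main theorem. Section 4 contains the upper and lower complexity bounds, and Section 5 concludes.

## 2 PMP Characterisation of Nash Games

We consider $N$ players with nonempty compact convex action sets $K_i\subset\mathbb R^{m_i}$. Let $K=K_1\times\dots\times K_N$, and let $U_{ad}$ be the set of measurable functions $u=(u_1,\dots,u_N):[0,T]\to K$. The state $y=y^u$ takes values in $\mathbb R^n$ and solves

$$y'=f(t,y,u),\qquad y(0)=y_0. \tag{1}$$

Player $i$ minimises

$$J_i(u)=\int_0^T\big(\ell_i(t,y^u,u)+\phi_i(u_i)\big)\,dt+g_i(y^u(T)). \tag{2}$$

We make the following assumptions.

**(A1)** The functions $f,\ell_i,g_i$ and their first derivatives in $(y,u)$ are continuous. These derivatives are locally Lipschitz in $(y,u)$, uniformly in $t$. The functions $\phi_i:\mathbb R^{m_i}\to\mathbb R$ are convex.

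**(A2)** The initial state lies in a closed ball $X$. The solutions of (1) exist on $[0,T]$ and are bounded uniformly in $y_0\in X$ and $u\in U_{ad}$.

By Gronwall's lemma, each $J_i$ is Lipschitz on $U_{ad}$ in the $L^1$ norm, uniformly in $y_0\in X$.

**Definition 1** A strategy $u\in U_{ad}$ is a Nash equilibrium (NE) if $J_i(u)\le J_i(v_i,u_{-i})$ for all $i$ and $v\in U_{ad}$. Here $(v_i,u_{-i})$ denotes $u$ with its $i$th component replaced by $v_i$.

The Nikaido-Isoda function [17] and the associated gap are

$$\psi(u,v)=\sum_{i=1}^N\big(J_i(u)-J_i(v_i,u_{-i})\big),\qquad \operatorname{gap}(u)=\sup_{v\in U_{ad}}\psi(u,v). \tag{3}$$

The gap is the sum of what the players can gain by unilateral deviations. It vanishes exactly at the Nash equilibria.

The Hamilton-Pontryagin functions are $\mathcal H_i(t,y,u,p_i)=p_i\cdot f-\ell_i-\phi_i(u_i)$, and the adjoint variables solve

$$-p_i'=\partial_y\mathcal H_i(t,y^u,u,p_i),\qquad p_i(T)=-\nabla g_i(y^u(T)). \tag{4}$$

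We write $p=(p_1,\dots,p_N)$, $w=(y,p)$ and $w^u=(y^u,p^u)$. Since (4) is linear, all functions $w^u$ take values in a fixed product $B=B_y\times B_p$ of closed balls.

We call $u$ a *PMP point* if, for all $i$ and almost all $t$,

$$u_i(t)\in\arg\max_{a_i\in K_i}\mathcal H_i\big(t,y^u(t),(a_i,u_{-i}(t)),p_i^u(t)\big). \tag{5}$$

Every NE is a PMP point, by the maximum principle for free-endpoint problems [3, 19].

Our last assumption concerns the finite-dimensional game (5). Let $G=(G_1,\dots,G_N)$, where $G_i(t,w,u)=\nabla_{u_i}\ell_i-(\partial_{u_i}f)^\top p_i$.

**(A3)** There is $\nu>0$ such that $(G(t,w,a)-G(t,w,b))\cdot(a-b)\ge\nu|a-b|^2$ for all $t\in[0,T]$, $w\in B$ and $a,b\in K$.

Suppose, as in [5], that $f$ is affine in $u$ and $\ell_i=\ell_i^0(t,y)+\sum_j\ell_i^j(t,u_j)$. Then (A3) only says that each $\ell_i^i(t,\cdot)$ is strongly convex, uniformly in $t$. It does not restrict the coupling through the state. Moreover, the uniform bound on the states used in [5] extends by Gronwall's lemma to a ball of initial states. Thus (A1)–(A3) cover the setting of [5, Proposition 3.2].

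We call the game *player-wise convex* if there is $\mu>0$ such that $J_i(\cdot,u_{-i})$ is $\mu$-strongly convex in $L^2$ for all $i$, $u_{-i}$ and $y_0\in X$. The three constrained test problems of [5] have this property. We assume it only where stated.

Below, $\|\cdot\|$ is the $L^\infty$ norm. The letter $C$ denotes constants that depend only on the bounds and moduli in the assumptions, the dimensions, $T$ and $\epsilon$. They do not depend on $y_0\in X$.

## 3 The Backward SQH Scheme for Solving Nash Games

Given $t$, $w$, a previous action $v\in K$ and a weight $\epsilon>0$, consider the game on $K$ in which player $i$ maximises

$$\mathcal K^{(i)}_\epsilon(t,w,a,v)=\mathcal H_i(t,y,a,p_i)-\epsilon|a-v|^2 \tag{6}$$

with respect to $a_i$. A *forward update* of $u$ is a strategy $\tilde u\in U_{ad}$ such that, for almost all $t$, $\tilde u(t)$ is an equilibrium of (6) with $w=w^u(t)$ and $v=u(t)$. This is the update of [5]. We first show that the inequality proved there needs no affine, quadratic or convex structure.

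**Proposition 3.1** *Assume (A1) and (A2). There is $\theta$, independent of $u$ and $\epsilon$, such that every forward update satisfies*

$$\psi(\tilde u,u)\le-\epsilon\|\tilde u-u\|_{L^2}^2+\theta\|\tilde u-u\|_{L^1}^2\le-(\epsilon-\theta T)\|\tilde u-u\|_{L^2}^2. \tag{7}$$

*Proof* The constants in this proof do not depend on $\epsilon$. Let $v\in U_{ad}$, $y=y^u$, $p=p^u$ and $\delta y=y^v-y$, so that $\|\delta y\|\le C\|v-u\|_{L^1}$. We omit $t$ and $p_i$ from the arguments of $\mathcal H_i$. Substituting $\ell_i+\phi_i=p_i\cdot f-\mathcal H_i$ in (2) and integrating $p_i\cdot\delta y'$ by parts gives

$$\begin{aligned}J_i(v)-J_i(u)={}&-\int_0^T\big(\mathcal H_i(y,v)-\mathcal H_i(y,u)\big)\,dt\\&-\int_0^T\big(\mathcal H_i(y^v,v)-\mathcal H_i(y,v)-\partial_y\mathcal H_i(y,u)\cdot\delta y\big)\,dt\\&+g_i(y^v(T))-g_i(y(T))-\nabla g_i(y(T))\cdot\delta y(T).\end{aligned}$$

The second integrand is bounded in modulus by $C(|\delta y|+|v-u|)|\delta y|$, and the last line by $C|\delta y(T)|^2$. We obtain Rozonoèr's increment formula

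$$J_i(v)-J_i(u)=-\int_0^T\big(\mathcal H_i(y,v)-\mathcal H_i(y,u)\big)\,dt+O\big(\|v-u\|_{L^1}^2\big). \tag{8}$$

Apply (8) with $v=\tilde u$ and with $v=(u_i,\tilde u_{-i})$, and subtract. The equilibrium property in (6) gives

$$\mathcal H_i(y,\tilde u)-\mathcal H_i(y,(u_i,\tilde u_{-i}))\ge\epsilon|\tilde u_i-u_i|^2 .$$

Summation over $i$ proves (7). □

Nevertheless, no rule for selecting the weight or accepting forward updates can guarantee convergence.

**Proposition 3.2** *There are player-wise convex two-player games that satisfy (A1)–(A3) and have a NE, and an initial guess, for which the gap stays bounded away from zero along every sequence of forward updates. This occurs*

*(a) in a linear-quadratic game with convex costs, for arbitrary weights $\epsilon_k>0$;*

*(b) in a game with smooth costs, even for arbitrary measurable weights $\epsilon_k(t)>0$.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$, and keep the dot for the real scalar product. Take $T=1$, $y_i'=u_i\in\mathbb C$, $y_i(0)=0$, $\ell_i=|u_i|^2/2$ and $\phi_i=0$ for $i=1,2$. Let $K_i$ be the closed unit disc and $\Pi$ the projection onto it. With $h=1/(1+2\epsilon)$ and $q_i=-\nabla_{y_i}g_i(y(1))$, the update is

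$$\tilde u_i=\Pi\big((1-h)u_i+hq_i\big).$$

We start from $u_1=u_2\equiv1$. Both games below are symmetric, so every iterate has the form $u_1=u_2=v$. In both, $u=0$ is a NE.

(a) Let $g_i=\frac12|y_i-(3+\mathrm i)y_{3-i}|^2$. If $v$ is a constant of modulus one, then $q_i=(2+\mathrm i)v$. The update $\Pi((1+h+\mathrm ih)v)$ is again such a constant. Since $v\ne\Pi(q_i)$, no iterate is a PMP point. The gap is therefore positive, and by rotation invariance it is the same for all iterates.

(b) Choose a smooth function $\alpha$ with values in $[0,\pi/3]$, vanishing on $[0,1/2]$, with $\alpha(1)>0$. Let $\Phi:\mathbb C\to\mathbb C$ be smooth, with $\Phi(0)=0$ and $\Phi(z)=e^{\mathrm i\alpha(|z|)}z/|z|$ for $|z|\ge1/4$. Put $g_i=-y_i\cdot\Phi(y_{3-i})$.

Suppose that $z=\int_0^1v\,dt$ satisfies $|z|\ge1/4$. Then $\tilde v=(1-h)v+h\Phi(z)$, and its integral $\tilde z$ satisfies

$$|\tilde z|\ge\tilde z\cdot\Phi(z)=z\cdot\Phi(z)+\int_0^1h\,\big(1-v\cdot\Phi(z)\big)\,dt\ge|z|\cos\alpha(|z|)\ge\tfrac14 .$$

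Hence $1/4\le|z|\le1$ for all iterates. The gap equals $\|v-\Phi(z)\|_{L^2}^2\ge|z-\Phi(z)|^2$. This is bounded away from zero, because $\Phi$ has no fixed point in that annulus. □

From now on we assume (A1)–(A3) and fix an arbitrary $\epsilon>0$. Let $\phi(a)=\sum_i\phi_i(a_i)$ on $K$ and $\phi=+\infty$ elsewhere. By (A3), the payoff (6) is concave in $a_i$ for $w\in B$. Thus the game (6) has an equilibrium by Kakutani's theorem, and its equilibria are the solutions of

$$0\in G(t,w,a)+2\epsilon(a-v)+\partial\phi(a). \tag{9}$$

Subtract two such inclusions and use (A3) and the monotonicity of $\partial\phi$. This shows that the solution $a=\mathcal U(t,w,v)$ is unique and that

$$(\nu+2\epsilon)\,|\mathcal U(t,w,v)-\mathcal U(\bar t,\bar w,\bar v)|\le2\epsilon|v-\bar v|+\max_{a\in K}|G(t,w,a)-G(\bar t,\bar w,a)|. \tag{10}$$

In particular, $\mathcal U$ is continuous. Condition (5) is equivalent to $\mathcal U(t,w^u(t),u(t))=u(t)$.

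We now change the way in which $w$ is computed. Let $\mathcal F=(f,-\partial_y\mathcal H_1,\dots,-\partial_y\mathcal H_N)$, and let $\pi$ be the projection onto $B$, which acts separately on $y$ and $p$. Put

$$R=1+\max_{x\in X}|x|+T\max_{[0,T]\times B_y\times K}|f|,\qquad Z=[-R,R]^n .$$

For $z\in Z$ and $u\in U_{ad}$, let $w^{z,u}=(y^{z,u},p^{z,u})$ solve

$$w'=\mathcal F(t,\pi w,u),\qquad w(T)=\big(z,-\nabla g_1(z),\dots,-\nabla g_N(z)\big). \tag{11}$$

The projection only serves to prevent blow-up in backward time. A *sweep* is one application of the map

$$(S_zu)(t)=\mathcal U\big(t,\pi w^{z,u}(t),u(t)\big).$$

Like a forward update, it requires one state solve, $N$ adjoint solves and the pointwise game (6).

**Lemma 3.3** *Each $S_z$ has a unique fixed point $u^z\in U_{ad}$. There is $\rho\in(0,1)$ such that, for all $z,\bar z\in Z$, $u\in U_{ad}$ and $k\ge0$,*

$$\|S_z^ku-u^z\|\le C\rho^k\|u-u^z\|,\quad \|u-u^z\|\le C\|S_zu-u\|,\quad \|u^z-u^{\bar z}\|\le C|z-\bar z|. \tag{12}$$

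*The map $Y(z)=y^{z,u^z}(0)$ is Lipschitz and does not depend on $y_0$. For each $y_0\in X$, the equation $Y(z)=y_0$ has a solution, and the PMP points are exactly the strategies $u^z$ with $Y(z)=y_0$.*

*Proof* The right-hand side of (11) is Lipschitz in $(w,u)$, so

$$|w^{z,u}(t)-w^{\bar z,\bar u}(t)|\le C|z-\bar z|+C\int_t^T|u-\bar u|\,ds. \tag{13}$$

In the equivalent norm $\|u\|_\lambda=\operatorname{ess\,sup}_te^{-\lambda(T-t)}|u(t)|$, estimates (10) and (13) give

$$\|S_zu-S_{\bar z}\bar u\|_\lambda\le\Big(\frac{2\epsilon}{\nu+2\epsilon}+\frac C\lambda\Big)\|u-\bar u\|_\lambda+C|z-\bar z|,$$

with $C$ independent of $\lambda$. For large $\lambda$ the bracket is a number $\rho<1$. The contraction principle gives (12), and (13) then shows that $Y$ is Lipschitz. The map $z\mapsto z-Y(z)+y_0$ sends $Z$ into itself, so Brouwer's theorem provides a solution of $Y(z)=y_0$.

For any $u$, the function $w^u$ stays in $B$. Hence it solves (11) with terminal state $y^u(T)\in Z$. The functions $y^u$ and $y^{z,u}$ solve the same Lipschitz equation, so $|z-y^u(T)|\le C|y^{z,u}(0)-y_0|$. By (13),

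$$\|w^{z,u}-w^u\|\le C|y^{z,u}(0)-y_0|. \tag{14}$$

If $Y(z)=y_0$, then (14) with $u=u^z$ shows that $u^z$ satisfies (5). Conversely, a PMP point $u$ is a fixed point of $S_z$ for $z=y^u(T)$, and then $Y(z)=y_0$. □

Each sweep provides the residual

$$r(z,u)=\|S_zu-u\|+|y^{z,u}(0)-y_0|.$$

**Lemma 3.4** *Let $z\in Z$, $u\in U_{ad}$, $\tilde u=S_zu$ and $r=r(z,u)$. Then*

$$\|\tilde u-u^z\|+|Y(z)-y_0|\le Cr,\qquad r\le C\big(\|u-u^z\|+|Y(z)-y_0|\big). \tag{15}$$

*If the game is player-wise convex, then also*

$$\operatorname{gap}(\tilde u)\le Cr^2. \tag{16}$$

*Proof* By (13), $|Y(z)-y^{z,u}(0)|\le C\|u-u^z\|$. Both estimates in (15) follow from this and (12).

By (13) and (14), $\|\pi w^{z,u}-w^{\tilde u}\|\le Cr$. Therefore the function

$$e=G(t,w^{\tilde u},\tilde u)-G(t,\pi w^{z,u},\tilde u)-2\epsilon(\tilde u-u)$$

satisfies $\|e\|\le Cr$. By (9), $e\in G(t,w^{\tilde u},\tilde u)+\partial\phi(\tilde u)$. Thus $e_i(t)$ is a subgradient at $\tilde u_i(t)$ of the convex function $-\mathcal H_i$ on $K_i$, evaluated along $w^{\tilde u}$ and $\tilde u_{-i}$.

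Formula (8) now shows that the derivative of $J_i$ at $\tilde u$ in the direction $v_i-\tilde u_i$ is at least $\langle e_i,v_i-\tilde u_i\rangle_{L^2}$. Strong convexity gives

$$J_i(v_i,\tilde u_{-i})-J_i(\tilde u)\ge\langle e_i,v_i-\tilde u_i\rangle_{L^2}+\frac\mu2\|v_i-\tilde u_i\|_{L^2}^2\ge-\frac{\|e_i\|_{L^2}^2}{2\mu}.$$

Summing over $i$ proves (16). □

It remains to choose the terminal values. Our scheme refines them dyadically and keeps the trials that pass two tests. The first test controls the residual. The second uses one value of the Nikaido-Isoda function, and eventually discards PMP points that are not Nash equilibria. An integer $\kappa$ is increased when all trials are rejected, so no Lipschitz constant needs to be known.

---

**Algorithm 1** Backward SQH scheme.

1. Choose $\epsilon>0$, $u^0\in U_{ad}$, and a sequence $(v^j)_{j\ge1}$ that is $L^1$-dense in $U_{ad}$, for instance of step functions. Set $\kappa=1$.
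2. Set $j=1$. Let the list $\mathcal L_0$ consist of the pair $(Z,u^0)$.
3. Start with an empty list $\mathcal L_j$. Take the pairs $(Q,u)$ of $\mathcal L_{j-1}$ in order, and split $Q$ into $2^n$ congruent closed cubes. For each such cube $Q'$, with centre $z$, compute $\hat u=S_z^{\kappa-1}u$ and $\tilde u=S_z\hat u$. Append $(Q',\tilde u)$ to $\mathcal L_j$ if
$$r(z,\hat u)\le\kappa2^{-j}\qquad\text{and}\qquad\psi(\tilde u,v^j)\le\kappa2^{-j}.$$
4. If $\mathcal L_j$ is empty, double $\kappa$ and go to Step 2 (a *restart*). Otherwise, let $u^j$ be the first strategy in $\mathcal L_j$, increase $j$ by one and go to Step 3.

---

Our main result is the following.

**Theorem 3.5** *Assume (A1)–(A3) and fix $\epsilon>0$. There are a constant $\kappa_*\ge1$ and a Lebesgue null set $\mathcal N\subset X$ such that the following holds for every initial guess and every $y_0\in X$ for which the game has a NE.*

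*(a) No restart occurs when $\kappa\ge\kappa_*$.*

*(b) The iterates $u^j$ generated after the last restart converge in $L^\infty$ to a NE $u^*$.*

*(c) If $y_0\notin\mathcal N$, then $\|u^j-u^*\|\le C_02^{-j}$, and $u^j$ is obtained within $C_0\,j$ sweeps, for all $j\ge1$. The constant $C_0$ may depend on $y_0$ and on the choices in Step 1.*

*If the game is player-wise convex, then it has a NE for every $y_0\in X$, and in addition:*

*(d) Every iterate satisfies $\operatorname{gap}(u^j)\le C4^{-j}$. For $0<\eta<1/2$, an iterate with gap at most $\eta$ is obtained within $W_\eta(y_0)$ sweeps, where $\int_XW_\eta\,dy_0\le C\log(1/\eta)$.*

*Proof* By (15), a pair $(Q,u)\in\mathcal L_j$, $j\ge1$, with centre $z$ satisfies

$$\|u-u^z\|+|Y(z)-y_0|\le C\kappa2^{-j}. \tag{17}$$

(a) In this part, all constants are independent of $\kappa$. By Lemma 3.3, a NE has the form $u^{\bar z}$ with $Y(\bar z)=y_0$. Choose nested dyadic cubes $Q_j\ni\bar z$, with $Q_0=Z$. Their centres satisfy $|z_j-\bar z|\le C2^{-j}$.

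Suppose that $(Q_{j-1},u)\in\mathcal L_{j-1}$. Then $\|u-u^{z_j}\|\le C\kappa2^{-j}$. This follows from (17) and (12) if $j\ge2$, and from the boundedness of $K$ if $j=1$. The trial for $Q_j$ therefore satisfies

$$\|\hat u-u^{z_j}\|\le C\kappa\rho^{\kappa-1}2^{-j}\le C2^{-j}.$$

Also $|Y(z_j)-y_0|\le C2^{-j}$. From (15) and (12) we obtain $r(z_j,\hat u)\le C2^{-j}$ and $\|\tilde u-u^{\bar z}\|\le C2^{-j}$. Since the objectives are Lipschitz,

$$\psi(\tilde u,v^j)\le\psi(u^{\bar z},v^j)+C2^{-j}\le C2^{-j}.$$

Both tests are thus passed if $\kappa$ is at least a constant $\kappa_*\ge1$. By induction, no list is then empty. In particular, $\kappa<2\kappa_*$ throughout the algorithm.

(b) After the last restart, the accepted cubes form an infinite, finitely branching tree. Let $Q_j^*$ be the first cube in $\mathcal L_j$ with infinitely many descendants. Children are listed in the order of their parents, so $Q_{j+1}^*$ is a child of $Q_j^*$. Let $z^*$ be the common point of these cubes, and put $u^*=u^{z^*}$.

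For fixed $j$, the cubes preceding $Q_j^*$ have finitely many descendants. Hence the first cube of $\mathcal L_l$ lies in $Q_j^*$ for all large $l$. Its centre $z^l$ therefore tends to $z^*$. By (17) and (12), $Y(z^*)=y_0$ and $\|u^l-u^*\|\to0$.

The strategy attached to $Q_j^*$ is within $C2^{-j}$ of $u^*$ and has passed the second test. Consequently,

$$\psi(u^*,v^j)\le C2^{-j}\qquad\text{for all }j\ge1 .$$

The convex set $U_{ad}$ is a singleton or has no isolated points, so every $v\in U_{ad}$ is the $L^1$ limit of a subsequence of $(v^j)$. It follows that $\psi(u^*,v)\le0$ for all $v$. Thus $u^*$ is a NE.

(c) By (17) and (a), accepted centres of level $j\ge1$ satisfy $|Y(z)-y_0|\le C_12^{-j}$ for a fixed $C_1$. Let $n_j(y_0)$ be the number of all dyadic centres of level $j$ with this property, and put $n_0=1$. Building $\mathcal L_j$ takes at most $2^{n+1}\kappa_*\,n_{j-1}(y_0)$ sweeps.

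Let $\Sigma$ consist of $\partial Z$ and the interior points at which $Y$ is not differentiable or has a singular derivative. We use two facts about Lipschitz maps [9, Chapter 3]: they are differentiable almost everywhere, and the area formula gives $|Y(\Sigma)|\le\int_\Sigma|\det DY|\,dz$. Hence $\mathcal N=X\cap Y(\Sigma)$ is a null set.

Let $y_0\notin\mathcal N$. At each solution $\bar z$ of $Y(z)=y_0$, the derivative exists and is invertible. Thus $|Y(z)-y_0|\ge c|z-\bar z|$ near $\bar z$, for some $c>0$. By compactness, there are finitely many solutions, and

$$\operatorname{dist}\big(z,Y^{-1}(y_0)\big)\le C_2(y_0)\,|Y(z)-y_0|\qquad\text{for all }z\in Z .$$

The centres counted by $n_j(y_0)$ therefore lie in a fixed number of balls of radius $C_1C_22^{-j}$. They belong to a lattice of mesh $2R\,2^{-j}$, so $n_j(y_0)$ is bounded in $j$. The work before the last restart is finite, and the bound on the number of sweeps follows.

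For large $j$, the solution closest to $z^j$ is $z^*$. Hence $|z^j-z^*|\le C_1C_22^{-j}$, and (17) and (12) give the error bound.

(d) Lemma 3.3 and (16) with $r=0$ show that a NE exists. The bound on the gap follows from (16) and $\kappa<2\kappa_*$. It therefore suffices to reach some level $j\le C\log(1/\eta)$.

The number of restarts is bounded in terms of $\kappa_*$. So this level is first reached within $W_\eta(y_0)=C\sum_{l<j}n_l(y_0)$ sweeps. For $l\ge1$, each of the $2^{ln}$ centres of level $l$ is counted only for $y_0$ in a ball of radius $C_12^{-l}$. Hence $\int_Xn_l\,dy_0\le C$, and summation completes the proof. □

The proof of (b) only uses that $\kappa$ stays bounded. Thus Algorithm 1 restarts finitely often if and only if the game has a NE. The proof of (a) also shows that, when $\kappa\ge\kappa_*$, every NE lies within $C2^{-j}$ of a strategy in $\mathcal L_j$.

## 4 Computational Complexity

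Theorem 3.5(d) bounds the work on average over the initial state. In this section, we determine the worst case for player-wise convex games. For the upper bound, we select the terminal values by bisection guided by the topological degree, in the spirit of [7]. Only sweeps are counted.

**Theorem 4.1** *Assume (A1)–(A3), let $n\ge2$, and let the game be player-wise convex. For every $y_0\in X$ and $0<\eta<1/2$, a strategy with gap at most $\eta$ can be computed deterministically with $C\eta^{-(n-1)/2}$ sweeps.*

*Proof* Cover $Z$ by a grid of mesh $\delta=2R\,2^{-l}$. To *evaluate* a grid point $z$, iterate $S_z$ until the current strategy satisfies $\|S_zu-u\|\le\delta$. Then record $S_zu$ and $b(z)=y^{z,u}(0)-y_0$. Each point is evaluated at most once. By (12) and (13),

$$\|S_zu-u^z\|+|b(z)-(Y(z)-y_0)|\le C\delta. \tag{18}$$

The first evaluation takes $O(l)$ sweeps. By (12) and (18), an evaluation started from the strategy recorded at a neighbouring point takes $O(1)$ sweeps.

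First evaluate the grid points of $\partial Z$, which form a connected graph because $n\ge2$. Interpolate $b$ linearly on the standard triangulation of the grid. The inequality $|b(z)-z|\le R-1$ holds at these grid points, and hence on all of $\partial Z$. So $b$ has degree one on $\partial Z$ with respect to the origin.

Given a box with evaluated boundary and nonzero degree, halve one of its longest edges. Evaluate the grid points of the resulting cut, moving from neighbour to neighbour. If the interpolant vanishes somewhere on the cut, stop. Otherwise, one of the two halves has nonzero degree, and we continue with it. If we arrive at a single cell, the interpolant has a zero in that cell.

In either case, $0$ is a convex combination of recorded values at vertices of one cell. By (18) and the Lipschitz continuity of $Y$, these values differ by at most $C\delta$. Each of them therefore has modulus at most $C\delta$. By (16), the corresponding strategies have gap at most $C\delta^2$.

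The edge lengths are halved after every $n$ cuts, so the number of evaluations is at most

$$C\sum_{k=0}^l(2^{l-k}+1)^{n-1}\le C\delta^{-(n-1)} .$$

Choosing $\delta$ as a small multiple of $\sqrt\eta$ proves the claim. □

The exponent depends neither on the number of players nor on the dimensions of their actions. Since a sweep evaluates the terminal data at one point, the next theorem shows that it is optimal.

**Theorem 4.2** *For each $n\ge2$, there are $c_0>0$ and a family of player-wise convex two-player games with state dimension $n$ having the following properties. The games satisfy (A1)–(A3) with common constants, including $\mu$, and differ only in $g_1,g_2$. Suppose a deterministic algorithm accesses $g_1,g_2$ only through their values and derivatives at chosen points, and returns a strategy with gap at most $\eta$ for each game of the family. If $\eta$ is small enough, it uses at least $c_0\,\eta^{-(n-1)/2}$ points for some game.*

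We use the following consequence of the lower bound of Chen and Deng [7]. For each $n\ge2$, there are $L,c_1>0$ such that, for all small $\delta$, a deterministic algorithm that finds $x$ with $|F(x)-x|\le\delta$ for every $L$-Lipschitz map $F:[0,1]^n\to[0,1]^n$ needs at least $c_1\delta^{-(n-1)}$ values of $F$ in the worst case.

We have to encode $F$ by two scalar functions with bounded Hessians, without increasing the dimension. Let $M=\operatorname{diag}(2,1,\dots,1)$. For a pair $\Gamma=(\Gamma_1,\Gamma_2)$ of scalar functions, put

$$\mathcal D\Gamma=\nabla\Gamma_1+M^2\nabla\Gamma_2 .$$

We call a smooth function on $\mathbb R^n$, depending on $F$ and $\delta\in(0,1]$, *tame* if it has two properties:

- it and each of its derivatives are bounded independently of $F$ and $\delta$;
- near any point, it is determined by the values of $F$ at a uniformly bounded number of locations, which depend only on that point and on $\delta$.

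Tameness is preserved by sums, products, differentiation and composition with fixed smooth maps.

**Lemma 4.3** *Let $a$ be a tame vector field, $c$ a tame scalar function and $\tau>0$. Let $\xi$ be a unit vector that is not an eigenvector of $M^2$. Then there is a tame pair $\Gamma$, vanishing wherever $c$ vanishes, such that*

$$|a-c\,\xi+\mathcal D\Gamma|\ge\tau/8\qquad\text{wherever }|a|\ge\tau .$$

*Proof* Identify the plane $P=\operatorname{span}(\xi,M^2\xi)$ isometrically with $\mathbb C$, and let $b$ be the orthogonal projection of $a$ onto $P$. The mean

$$m(\alpha)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\alpha\cos s}\,ds$$

is the Bessel function of order zero. If $\alpha_0$ is its first positive zero, then $0\le m\le1$ on $[0,\alpha_0]$.

Choose a smooth function $\alpha=\alpha(c)\in[0,\alpha_0]$ with $\alpha(0)=0$ and $\alpha(c)=\alpha_0$ for $|c|\ge\tau/4$. Choose a smooth cutoff $\chi$ that vanishes on $[0,\tau/4]$ and equals one on $[\tau/2,\infty)$. Fix a constant $A\ge\sup|a|+\sup|c|+\tau$, independent of $F$ and $\delta$, and define

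$$\sigma(x,s)=A\,\chi(|b|)\frac b{|b|}\big(e^{\mathrm i\alpha\cos s}-m(\alpha)\big)\in P .$$

This function is smooth, is periodic in $s$ with mean zero, and vanishes where $c=0$.

We claim that $|a-c\xi+\sigma|\ge\tau/4$ wherever $|a|\ge\tau$. If $|b|<\tau/2$, the component orthogonal to $P$ already has modulus at least $\tau/2$. If $|b|\ge\tau/2$, the component in $P$ has modulus at least

$$A-\big||b|-A\,m(\alpha)\big|-|c| .$$

For $|c|\ge\tau/4$ we have $m(\alpha)=0$, and this expression is at least $\tau$. For $|c|<\tau/4$ it is at least $\min(|b|,A-|b|)-\tau/4\ge\tau/4$. This proves the claim.

Write $\sigma=\sigma_1\xi+\sigma_2M^2\xi$ with real $\sigma_1,\sigma_2$, and set

$$\Gamma_k(x)=\frac1\omega\int_0^{\omega\,\xi\cdot x}\sigma_k(x,s)\,ds,\qquad k=1,2 .$$

The functions $\sigma_k$ and their $x$-derivatives have mean zero in $s$, so their primitives in $s$ are uniformly bounded. Hence $\Gamma$ is tame for fixed $\omega$, and

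$$\mathcal D\Gamma(x)=\sigma(x,\omega\,\xi\cdot x)+O(1/\omega)$$

uniformly in $x$, $F$ and $\delta$. Choose $\omega$ so that the error is at most $\tau/8$. □

*Proof of Theorem 4.2* We first associate a vector field with $F$ and $\delta$. Let $\Pi$ be the projection onto $[0,1]^n$ and $d(z)=F(\Pi z)-z$. Since $\Pi$ is nonexpansive and fixes $F(\Pi z)$,

$$|F(\Pi z)-\Pi z|\le|d(z)| .$$

Let $\hat d(x)$ be the projection of $d(\delta x)/\delta$ onto the unit ball. This map is $(L+1)$-Lipschitz. Combining its values on a sufficiently fine fixed lattice with a smooth partition of unity gives a tame field $\tilde d$ with $|\tilde d-\hat d|\le1/10$.

Put $R_0=4\sqrt n$, $\gamma_0(z)=-\sqrt{1+|z|^2}$ and $E=\nabla\gamma_0$. Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to one for $|z|\le R_0$ and to zero for $|z|\ge2R_0$. With $z=\delta x$, define the tame field

$$a(x)=\chi_0(z)\,\tilde d(x)+(1-\chi_0(z))\,E(z).$$

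For $|z|\ge R_0$ we have $|F(\Pi z)|\le|z|/4$, so the radial component of $\hat d$ is at most $-3/5$. The radial components of $\tilde d$ and $E$ are then at most $-1/2$. For $|z|\le R_0$ and $|d(z)|\ge\delta$, we have $|a|\ge9/10$. Thus $|a(x)|\ge1/2$ whenever $|d(z)|\ge\delta$.

Choose a basis of unit vectors $\xi_1,\dots,\xi_n$, none of them an eigenvector of $M^2$. Write $a(x)-E(\delta x)=\sum_lc_l(x)\xi_l$. Apply Lemma 4.3 successively with $(c_l,\xi_l)$ and $\tau=8^{1-l}/2$, each time to the field produced by the preceding step. The sum $\Gamma$ of the resulting pairs is tame, vanishes for $|\delta x|\ge2R_0$, and satisfies

$$|E(z)+\mathcal D\Gamma(z/\delta)|\ge8^{-n}/2\qquad\text{whenever }|d(z)|\ge\delta. \tag{19}$$

Next, we define the game. Let $M_1=I$, $M_2=M$, and

$$y'=M_1u_1+M_2u_2,\qquad y(0)=0,\qquad J_i(u)=\frac12\int_0^1|u_i|^2\,dt+g_i(y(1)).$$

Choose a smooth function $h$ on $[0,\infty)$ with $h(s)=s^2/2$ for $s\le2R_0$, with $0\le h''\le1$, and with $h'$ bounded. Set

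$$g_i(z)=-\tfrac12h(|M_i^{-1}z|)-\gamma_i(z),$$

$$\gamma_1(z)=\beta\delta\,\gamma_0(z)+\beta\delta^2\,\Gamma_1(z/\delta),\qquad\gamma_2(z)=\beta\delta^2\,\Gamma_2(z/\delta).$$

By tameness, we can fix $\beta>0$, independent of $F$ and $\delta$, such that the Hessians of $\gamma_1,\gamma_2$ have norm at most $1/16$. The gradients and Hessians of the $g_i$ are then uniformly bounded. Let $K_i$ be a fixed ball containing all values of $q_i(z)=-M_i\nabla g_i(z)$.

Assumptions (A1)–(A3) hold with common constants and $\nu=1$. The Hessian of $h(|\cdot|)$ lies between $0$ and $I$. Hence the second derivative of $J_i$ in $u_i$ lies between $\frac14I$ and $\frac54I$ in $L^2$, and the game is player-wise convex with $\mu=1/4$.

A direct computation gives

$$z-M_1q_1(z)-M_2q_2(z)=\varrho(z)\,z-\beta\delta\big(E(z)+\mathcal D\Gamma(z/\delta)\big),$$

where $\varrho(z)=1-\frac12\sum_ih'(s_i)/s_i\ge0$ and $s_i=|M_i^{-1}z|$. For $|z|\le2R_0$ we have $\varrho=0$, and (19) applies. For $|z|>2R_0$, the term $\mathcal D\Gamma$ vanishes, while $-E(z)$ points along $z$ and has modulus at least $1/2$. Consequently,

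$$|z-M_1q_1(z)-M_2q_2(z)|\ge\beta\delta\,8^{-n}/2\qquad\text{whenever }|d(z)|\ge\delta. \tag{20}$$

Finally, let $\operatorname{gap}(u)\le\eta$ and $z=y^u(1)$. The gradient of $J_i$ in $u_i$ is $u_i-q_i(z)$. The admissible deviation $u_i+\frac45(q_i(z)-u_i)$ therefore lowers $J_i$ by at least $\frac25\|u_i-q_i(z)\|_{L^2}^2$. Since $z=\sum_iM_i\int_0^1u_i\,dt$, we obtain

$$|z-M_1q_1(z)-M_2q_2(z)|\le3\sqrt{5\eta/2}\le5\sqrt\eta .$$

For $\delta=11\cdot8^n\sqrt\eta/\beta$, inequality (20) forces $|d(z)|<\delta$. Thus $\Pi z$ is a $\delta$-approximate fixed point of $F$, and it is obtained from $u$ without further evaluations.

By tameness, evaluating $g_1,g_2$ and their derivatives at one point requires a bounded number of values of $F$. The lower bound of [7] now proves the theorem for the family of all these games. □

## 5 Conclusion

A backward SQH scheme for open-loop differential Nash games was analysed under assumptions (A1)–(A3). It was proved to converge to a Nash equilibrium whenever one exists, at a linear rate for almost every initial state, whereas the forward update can fail for every choice of its weight. For player-wise convex games, $O(\log(1/\eta))$ sweeps suffice on average over the initial state. For these games and $n\ge2$, the optimal deterministic worst-case order is $\eta^{-(n-1)/2}$.

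These results concern the dependence on the accuracy, with exact solution of the differential equations. The constants can grow exponentially with the horizon and the state dimension, and the constant in Theorem 3.5(c) is not explicit. The numerical performance of the scheme, and games without (A3), such as bang-bang problems, remain to be investigated.
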